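# A Tight Sample Complexity Bound for Agnostic Metalearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic metalearning in Baxter's model. A learner sees labeled examples from random tasks. It must select, among $M$ hypothesis classes of VC dimension at most $k$, one whose expected best error on a new task is within $\epsilon$ of optimal. When the task sizes may be any numbers fixed in advance, we prove that the minimax total number of examples at confidence $1-\delta$ is
$$\Theta\!\left(\frac{\log(M/\delta)}{\epsilon^{2}}\,\log\frac1\epsilon\,\Big(k+\log\log\frac1\epsilon\Big)\right),$$
with universal constants. Earlier upper bounds scale as $\epsilon^{-4}$. The factor $k\log(1/\epsilon)$ remains necessary under adaptive sampling, so the rate $\epsilon^{-2}$ is unattainable. The upper bound rests on a new single-task result: every VC class has a learner whose normalized excess risks and successive changes are square summable across sample sizes.

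## 1 Introduction

Metalearning uses data from past tasks to choose an inductive bias for future ones. In the model of Baxter (2000), the bias is a hypothesis class, such as the set of classifiers built on one representation. The quality of a class is the error of its best member on a random task.

This quality is hard to measure. It is an average over tasks of a minimum over hypotheses, and the minimal training error underestimates that minimum. The standard method takes about $k/\epsilon^2$ examples per task to remove the bias, and about $\epsilon^{-2}$ tasks to control the average. Its total cost is of order $\epsilon^{-4}$ (Baxter, 2000; Aliakbarpour et al., 2024). The lower bound inherited from ordinary agnostic learning is only of order $\epsilon^{-2}$.

Alon et al. (2024) developed the theory of finite families of VC classes under realizability and left the agnostic case for future work. We address its basic quantitative question:

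*How many labeled examples, in total, does agnostic metalearning of a finite family of VC classes require?*

### 1.1 Our Contributions

We answer the question up to universal constants, jointly in $k,M,\epsilon$ and $\delta$. Theorem 4.3 gives an algorithm with the complexity displayed in the abstract, and Theorem 4.4 gives the matching lower bound. For fixed $k,M,\delta$, the order is $\epsilon^{-2}\log(1/\epsilon)\log\log(1/\epsilon)$, already for two classes with two hypotheses each. For learners that sample adaptively, our bounds match whenever $k\ge\log\log(1/\epsilon)$.

The main ingredient is Proposition 4.1. VC theory bounds the excess risk at each sample size separately. We construct a learner for which the squared normalized excess risks have a bounded *sum* along a geometric sequence of sample sizes. The squared distances between its consecutive outputs also have a bounded sum.

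### 1.2 Related Work

Baxter (2000) and Maurer et al. (2016) prove bounds with an inverse square root term in the number of tasks and another in the task size. For a finite family, the proper agnostic bound of Aliakbarpour et al. (2024) uses $\tilde O(\epsilon^{-2}\log(M/\delta))$ tasks of size $O((k+\log(1/\epsilon))/\epsilon^2)$. They also study improper metalearning, a different problem in which no class has to be selected. Kong et al. (2020) combine many small tasks with a few large ones in mixed linear regression. Zakerinia and Lampert (2025) give PAC-Bayesian bounds for unequal task sizes.

The outer layer of our algorithm is multilevel Monte Carlo (Heinrich, 2001; Giles, 2015), which Blanchet and Glynn (2015) applied to optimal values of stochastic programs. Wang et al. (2022) study the related problem of estimating functionals of a population of means.

For a fixed distribution, the agnostic excess risk of a VC class can be made $o(n^{-1/2})$ (Hanneke and Xu, 2025; Hanneke and Moran, 2026). Proposition 4.1 is a finite-sample counterpart that is uniform over distributions and also controls stability.

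Our regularizer uses the conjugate of a Gaussian-smoothed maximum. This functional goes back to Fernique's work on Gaussian processes and appears in perturbed-leader methods (Abernethy et al., 2014). We tune it by the method of Lepski (1990) and analyze it by localization (Bartlett et al., 2005). The lower bound uses the second-moment method for sparse mixtures (Ingster and Suslina, 2003). Its iterated logarithm comes from an unknown scale, as in adaptive testing (Spokoiny, 1996).

## 2 Agnostic Metalearning Paradigm

### 2.1 Standard Agnostic Learning

A *task* is a distribution $P$ on $\mathcal X\times\{\pm1\}$. Write $Pf=\int f\,dP$ and $\|f\|^2=Pf^2$. A classifier $h$ has loss $\ell_h(x,y)=\mathbf 1\{h(x)\ne y\}$. The best error of a class $H$ is
$$\Phi_H(P)=\inf_{h\in H}P\ell_h .$$
A *mixture* $w$ is a finitely supported distribution on $H$. Its loss is $\ell_w=\sum_h w_h\ell_h$, and its excess risk is $r(w)=P\ell_w-\Phi_H(P)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

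### 2.2 Metalearning Formulation

An *environment* $Q$ is a distribution over tasks. The risk of a class is $R_Q(H)=\mathbb E_{P\sim Q}\Phi_H(P)$.

A metalearner for a family $\mathbb H$ fixes a list of task sizes. It receives i.i.d. samples of those sizes from tasks drawn independently from $Q$, and it outputs $\widehat H\in\mathbb H$. It is *$(\epsilon,\delta)$-correct* if, for every $Q$,
$$\Pr\Big(R_Q(\widehat H)\le\min_{H\in\mathbb H}R_Q(H)+\epsilon\Big)\ge1-\delta .$$
An *adaptive* metalearner instead decides after each example which task, new or old, to sample next.

**Definition 1.** Let $N(k,M,\epsilon,\delta)$ be the least $N$ such that every family of at most $M$ classes, each of VC dimension at most $k$, has an $(\epsilon,\delta)$-correct metalearner using at most $N$ examples in total. Define $N_{\rm ad}\le N$ in the same way for adaptive metalearners.

*Remark.* To avoid measurability issues, all classes are countable. This covers any class whose members are pointwise limits of sequences from a countable subclass, since that subclass has the same $\Phi_H$.

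### 2.3 A Gaussian Regularizer and its Path

Let $H$ be finite. Let $W_P\in\mathbb R^H$ be the centered Gaussian vector with covariance $\mathbb E\,W_P(h)W_P(h')=P\ell_h\ell_{h'}$.

**Definition 2.** For $x\in\mathbb R^H$ and a mixture $w$, set
$$F_P(x)=\mathbb E\max_h\{x_h+W_P(h)\},\qquad \psi_P(w)=\sup_x\{\langle x,w\rangle-F_P(x)\},$$
$$\Psi_P(w)=k^{-1/2}\psi_P(w)+P\ell_w^2 .$$

**Definition 3.** For $j\in\mathbb Z$, let $J_j(w)=2^jP\ell_w+\Psi_P(w)$. The *path* of $P$ consists of minimizers $w_j$ of $J_j$, the values $G_j=J_j(w_j)$, and the second differences
$$d_j=3G_j-2G_{j-1}-G_{j+1}.$$

Minimizers exist because $\Psi_P$ is lower semicontinuous on the simplex. The number $d_j$ measures how much the path moves near index $j$.

## 3 Multilevel Estimation in Metalearning

### 3.1 A Review of Multilevel Monte Carlo

Suppose that the mixtures $A_0,\dots,A_L$ are learned from $n_l=\kappa4^l$ examples of a task. Put $f_l=\ell_{A_l}$ and $f_{-1}=0$. Then $Pf_L=\sum_lP(f_l-f_{l-1})$.

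Let $\Delta_l$ estimate the $l$-th term from one task, and average it over $4^{L-l}$ tasks. Each level costs $O(\kappa4^L)$ examples, and the total variance is at most
$$4^{-L}\sum_{l=0}^L4^l\,\mathbb E\Delta_l^2. \tag{1}$$
Worst-case VC bounds make each summand $O(1)$. That analysis leads to a cost proportional to $k\epsilon^{-2}\log^2(1/\epsilon)$.

The optimal order requires the whole sum to be $O(1)$. The excess risk must therefore be well below its worst case at most levels. The learner must also avoid jumping among tied hypotheses, since each jump adds variance.

### 3.2 Multilevel Metalearning

Fix $L\ge0$ and set
$$\kappa=\lceil C_0(k+\log(L+2))\rceil,\qquad n_l=\kappa4^l,\qquad j_0(l)=l-\lfloor l/6\rfloor,$$
where $C_0$ is a sufficiently large universal constant. Our base learner follows the empirical path only as far as its last significant movement.

**Definition 4 (base learner).** Given $n_l$ examples with empirical measure $\widehat P$, keep one hypothesis for each loss pattern on the sample, namely the first in a fixed enumeration of $H$. On this finite class, compute the path $(\widehat w_j,\widehat G_j,\widehat d_j)$ of $\widehat P$, breaking ties by a fixed rule. Let $\hat\jmath$ be the smallest $j\in\{j_0(l),\dots,l\}$ such that
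$$\widehat d_i\le20\cdot4^{i-l}\quad\text{for all }i\text{ with } j\le i<l .$$
Output $A_l=\widehat w_{\hat\jmath}$.

**Definition 5 (multilevel estimator).** A level-$l$ task supplies $2n_l$ examples. Compute $A_l$ from the first $n_l$ and, if $l\ge1$, compute $A_{l-1}$ from the first $n_{l-1}$. Let $\Delta_l$ be the average of $f_l-f_{l-1}$ over the last $n_l$ examples.

A *group* consists of $4^{L-l}$ independent level-$l$ tasks for each $0\le l\le L$. Its estimate $\widehat R(H)$ is the sum over $l$ of the average of $\Delta_l$ over these tasks.

> **Algorithm 1: Multilevel Metalearning**
>
> **Input:** family $\mathbb H$, accuracy $\epsilon$, failure probability $\delta$.
>
> 1. Let $L\ge0$ be least with $C_14^{-L}\le\epsilon^2/64$, where $C_1$ is the constant in Proposition 4.2.
> 2. Draw $B$ independent groups, where $B$ is the least odd integer with $B\ge\log_2(M/\delta)$.
> 3. For each $H\in\mathbb H$, compute the median of its $B$ estimates $\widehat R(H)$.
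> 4. Output a class with the smallest median.

*Remark.* All classes use the same data, and the task sizes are deterministic. Our guarantees concern sample size only, not running time.

## 4 Algorithm Complexity

Proofs appear in the appendices. We begin with the single-task guarantee.

**Proposition 4.1.** *Let $H$ have VC dimension at most $k$, where $k\ge1$. For every task $P$ and every coupling of the samples given to $A_0,\dots,A_L$,*
$$\sum_{l=0}^L4^l\,\mathbb E\,r(A_l)^2+\sum_{l=1}^L\mathbb E\|f_l-f_{l-1}\|^2\le C .$$

Thus a single task can force an excess risk of order $2^{-l}$ at only boundedly many levels. This controls the sum in (1).

**Proposition 4.2.** *There is a universal constant $C_1\ge1$ such that, for every such $H$ and every environment $Q$,*
$$\mathbb E\big(\widehat R(H)-R_Q(H)\big)^2\le C_14^{-L}.$$

**Assumption 1.** The parameters satisfy $k\ge1$, $M\ge2$, $0<\epsilon\le1/64$ and $0<\delta\le1/4$.

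**Theorem 4.3 (upper bound).** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-correct. It uses $O(\epsilon^{-2}\log(M/\delta))$ tasks and shows that*
$$N(k,M,\epsilon,\delta)\le C\,\frac{\log(M/\delta)}{\epsilon^2}\log\frac1\epsilon\,\Big(k+\log\log\frac1\epsilon\Big).$$

**Theorem 4.4 (lower bounds).** *Under Assumption 1,*
$$N(k,M,\epsilon,\delta)\ge c\,\frac{\log(M/\delta)}{\epsilon^2}\log\frac1\epsilon\,\Big(k+\log\log\frac1\epsilon\Big),$$
$$N_{\rm ad}(k,M,\epsilon,\delta)\ge c\,\frac{k\log(M/\delta)}{\epsilon^2}\log\frac1\epsilon .$$

*Remark.* In the hard environments, a task hides one good hypothesis out of $2^k$, at one of about $\log(1/\epsilon)$ signal strengths. The term $k+\log\log(1/\epsilon)$ has the order of the logarithm of the number of possibilities.

The lower bound also shows that the base size in Proposition 4.1 is optimal. Any learners satisfying that proposition with base size $\kappa$ give, for fixed $M$ and $\delta$, a metalearner of accuracy $O(2^{-L})$ and cost $O(\kappa L4^L)$. Hence $\kappa\ge c(k+\log L)$ once $L$ exceeds a constant.

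## 5 Conclusion

We determined the total sample complexity of agnostic metalearning for finite families of VC classes, up to universal constants. Adaptive sampling can save at most the additive $\log\log(1/\epsilon)$ term, and we have not determined when it does. An efficient implementation of the base learner for specific classes also remains open.

# Appendices

## A Notation and Standard Tools

For two distributions, define
$$\gamma(P,P')=\sup_{h,h'\in H}|(P-P')\ell_h\ell_{h'}|.$$
For every mixture $w$, this bounds both $|(P-P')\ell_w|$ and $|(P-P')\ell_w^2|$.

We use the following facts. In (F1) and (F2), $H$ is finite with VC dimension at most $k$. The measure $\widehat P$ is the empirical measure of i.i.d. $Z_1,\dots,Z_n\sim P$. See Boucheron et al. (2013, Chapters 11–13) for chaining, symmetrization and concentration.

**(F1)** For $u\in(0,1]$ and any $P$, the losses have a $u$-net in $L^2(P)$ of log-size at most $Ck\log(e/u)$ (Haussler, 1995). Dudley's bound then gives $F_P(0)\le C\sqrt k$ and
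$$\mathbb E\max_{\|\ell_h-\ell_{h'}\|\le u}|W_P(h)-W_P(h')|\le Cu\sqrt{k\log(e/u)} .$$

**(F2)** For $u>0$, we have $\Pr\big(\gamma(P,\widehat P)>C\sqrt{(k+u)/n}\big)\le e^{-u}$. This is uniform convergence for the products $\ell_h\ell_{h'}$, which have VC dimension $O(k)$.

**(F3)** Let $X,Y\in\mathbb R^m$ be Gaussian with equal means. If $|\mathbb E(X_i-X_j)^2-\mathbb E(Y_i-Y_j)^2|\le a$ for all $i,j$, then $|\mathbb E\max_iX_i-\mathbb E\max_iY_i|\le C\sqrt{a\log m}$ (Chatterjee, 2005).

**(F4)** Let $\mathcal F$ be a separable class with $|f|\le1$ and $Pf^2\le\beta$, and let $V=\sup_f|(\widehat P-P)f|$. For independent standard normals $\zeta_i$,
$$\mathbb EV\le\frac Cn\,\mathbb E\sup_f\Big|\sum_i\zeta_if(Z_i)\Big| .$$
By Talagrand's inequality, $V\le C(\mathbb EV+\sqrt{\beta u/n}+u/n)$ with probability at least $1-e^{-u}$.

**(F5)** For $p\ge2$, we have $\frac12(\|x+y\|_p^2+\|x-y\|_p^2)\le\|x\|_p^2+(p-1)\|y\|_p^2$ (Ball et al., 1994).

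## B Proof of Theorem 4.3

By Proposition 4.2 and Markov's inequality, one group misestimates $R_Q(H)$ by more than $\epsilon/2$ with probability at most $1/16$. The median does so only if at least half of the groups do. This has probability at most $2^B16^{-B/2}=2^{-B}\le\delta/M$. A union bound over $\mathbb H$ proves correctness.

A group has at most $\frac43\cdot4^L$ tasks and exactly $2\kappa(L+1)4^L$ examples. The claimed bounds follow from
$$4^L\le C\epsilon^{-2},\qquad L+1\le C\log\tfrac1\epsilon,\qquad \kappa\le C\big(k+\log\log\tfrac1\epsilon\big),\qquad B\le C\log\tfrac M\delta .\qquad\square$$

## C Proof of Propositions

We first state three lemmas for a finite class $H$. They are proved in Appendix E. Write $D_j(w)=J_j(w)-G_j\ge0$.

**Lemma C.1 (regularizer).** *For all distributions $P,P'$:*

1. *$\psi_P$ is convex and $|\Psi_P|\le C$.*
2. *Both $k^{-1/2}|\psi_P-\psi_{P'}|$ and $|\Psi_P-\Psi_{P'}|$ are everywhere at most $C\gamma(P,P')^{1/3}$.*
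3. *Let $S$ be a nonempty set of mixtures and let $\beta>0$. Suppose that every finitely valued random element $\mathbf w$ of $S$ satisfies $\mathbb E\psi_P(\mathbf w)-\psi_P(\mathbb E\mathbf w)\le\sqrt k\,\beta$. Then $\mathbb E\sup_{w\in S}\langle W_P,w\rangle\le C\sqrt{k\beta}$.*

**Lemma C.2 (path).** *The path of any distribution $P$ has the following properties.*

1. *$\|\ell_w-\ell_{w_j}\|^2\le D_j(w)$. For $i\le j$, also $\|\ell_{w_j}-\ell_{w_i}\|^2\le\Psi_P(w_j)-\Psi_P(w_i)$.*
2. *$d_j=2D_{j-1}(w_j)+D_{j+1}(w_j)\ge0$, and $\sum_{j\in\mathbb Z}d_j\le C$.*
3. *$r(w)\le2^{1-j}D_j(w)+\sum_{i\ge j}2^{-i}d_i$.*

At level $l$, use the notation
$$\xi(w)=(\widehat P-P)\ell_w,\qquad \beta_j=4^{j-l},\qquad b_l=\beta_{j_0(l)}=4^{-\lfloor l/6\rfloor}.$$

**Lemma C.3 (localization).** *For each $0\le l\le L$, there is an event $\mathcal G_l$ of probability at least $1-(L+1)^{-2}$ on which, for every mixture $w$ and every $j_0(l)-1\le j\le l$,*
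$$|\Psi_{\widehat P}(w)-\Psi_P(w)|\le b_l,\qquad |\xi(w)-\xi(w_j)|\le2^{-l}\sqrt{D_j(w)+b_l}.$$

### C.1 Proof of Proposition 4.1

**Step 0: finite classes suffice.** Let $H^{(m)}$ consist of the first $m$ hypotheses. On any fixed sample, the output for $H^{(m)}$ equals the output for $H$ once $m$ is large. Also $\Phi_{H^{(m)}}(P)\to\Phi_H(P)$. By bounded convergence, we may assume that $H$ is finite.

Hypotheses with the same loss pattern on the sample have the same value of $W_{\widehat P}$. The supremum defining $\psi_{\widehat P}$ may therefore be restricted to vectors $x$ that are constant on each pattern. Hence $\Psi_{\widehat P}(w)$ depends only on the mass that $w$ gives to each pattern. The path in Definition 4 is thus also a path of $\widehat P$ on all of $H$.

**Step 1: the tests are accurate.** Work on $\mathcal G_l$, and let $\widehat J_j$ be the objective for $\widehat P$. For $j_0(l)-1\le j\le l$, Lemma C.3 gives
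$$\big|\widehat J_j(w)-G_j-2^j\xi(w_j)-D_j(w)\big|\le\sqrt{\beta_j(D_j(w)+b_l)}+b_l\le\tfrac12D_j(w)+\tfrac12\beta_j+\tfrac32b_l .$$
At $w=w_j$, the left side is at most $b_l$. Comparing $\widehat w_j$ with $w_j$ yields
$$D_j(\widehat w_j)\le\beta_j+5b_l,\qquad |\widehat G_j-G_j-2^j\xi(w_j)|\le\tfrac12\beta_j+\tfrac32b_l. \tag{2}$$

Let $j_0(l)\le i<l$, so that $b_l\le\beta_i$. By (2), the difference $\widehat d_i-d_i$ is within $13\beta_i$ of
$$2^i\big[\xi(w_i)-\xi(w_{i-1})\big]+2^{i+1}\big[\xi(w_i)-\xi(w_{i+1})\big].$$
Lemma C.2(2) gives $D_{i\pm1}(w_i)\le d_i$. By Lemma C.3, the absolute value of this expression is at most $3\sqrt{\beta_i(d_i+b_l)}\le d_i/2+5\beta_i$. Thus $|\widehat d_i-d_i|\le d_i/2+18\beta_i$, and
$$\widehat d_i>20\beta_i\ \Rightarrow\ d_i\ge\beta_i,\qquad\qquad \widehat d_i\le20\beta_i\ \Rightarrow\ d_i\le76\beta_i. \tag{3}$$

**Step 2: excess risk on $\mathcal G_l$.** Let $\Gamma\ge76$ be a universal upper bound on all $d_i$. Define the deterministic quantities
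$$s_l=\sum_i2^{l-i}d_i\,\mathbf 1\{d_i\le\Gamma4^{i-l}\},\qquad t_l=b_l+4\sum_i4^{i-l}\,\mathbf 1\{4^{i-l}\le d_i\}.$$

Every $i\ge\hat\jmath$ satisfies $d_i\le\Gamma\beta_i$. For $i<l$ this follows from (3), and for $i\ge l$ from $\beta_i\ge1$. Moreover, either $\hat\jmath=j_0(l)$ or $\widehat d_{\hat\jmath-1}>20\beta_{\hat\jmath-1}$. In both cases $\beta_{\hat\jmath}\le t_l$, using (3) in the second. Now (2) and Lemma C.2(3) give
$$D_{\hat\jmath}(A_l)\le6\beta_{\hat\jmath}\le6t_l,\qquad 2^lr(A_l)\le12\sqrt{t_l}+s_l. \tag{4}$$

Summing a geometric series in $l$ for each $i$ gives
$$\sum_{l\ge0}t_l\le8+\tfrac{16}3\sum_id_i\le C .$$
For $s_l$, expand the square and keep only the indicator of the smaller index:
$$\sum_ls_l^2\le2\sum_{i\le i'}2^{-i-i'}d_{i'}\sum_l4^ld_i\,\mathbf 1\{4^ld_i\le\Gamma4^i\}\le\frac{8\Gamma}3\sum_{i\le i'}2^{i-i'}d_{i'}\le C .$$
Therefore $\sum_l4^l\,\mathbb E[r(A_l)^2;\mathcal G_l]\le C$.

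**Step 3: excess risk off $\mathcal G_l$.** Apply Lemma C.2 to $\widehat P$ itself. By the definition of $\hat\jmath$, on every sample,
$$\widehat Pf_l-\Phi_H(\widehat P)\le\sum_{i\ge\hat\jmath}2^{-i}\widehat d_i\le20\sum_{i<l}2^{i-2l}+C2^{-l}\le C2^{-l}.$$
Hence $r(A_l)\le C2^{-l}+2\gamma(P,\widehat P)$, and (F2) gives $\mathbb E(2^lr(A_l))^4\le C$. By Cauchy–Schwarz,
$$4^l\,\mathbb E[r(A_l)^2;\mathcal G_l^c]\le\frac{C}{L+1}.$$
Together with Step 2, this bounds the first sum in the proposition.

**Step 4: stability.** For $l\in\mathbb Z$, define the deterministic nondecreasing sequence
$$j^*(l)=\max\Big(\{j_0(l)\}\cup\{i+1:\ i<l,\ d_i\ge4^{i-l}\}\Big).$$
On $\mathcal G_l$ we have
$$j^*(l-4)\le\hat\jmath\le j^*(l).$$
The upper bound follows from the first implication in (3). For the lower bound, note that $j_0(l-4)\le j_0(l)\le\hat\jmath$. Also, by the second implication, any $i<l-4$ with $d_i\ge256\beta_i$ satisfies $i<\hat\jmath$.

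Put $f_l^*=\ell_{w_{j^*(l)}}$ and $p_l=\Psi_P(w_{j^*(l)})$. The sequence $p_l$ is bounded and nondecreasing. By Lemma C.2(1) and (4), on $\mathcal G_l$,
$$\|f_l-f_l^*\|^2\le12t_l+2(p_l-p_{l-4}).$$
Off $\mathcal G_l$, the left side is at most $1$. Hence $\sum_{l=0}^L\mathbb E\|f_l-f_l^*\|^2\le C$.

Finally, $\|f_l^*-f_{l-1}^*\|^2\le p_l-p_{l-1}$, which telescopes. The triangle inequality now bounds the second sum under any coupling. $\square$

### C.2 Proof of Proposition 4.2

Given the task, the last $n_l$ examples are independent of $A_l$ and $A_{l-1}$. The means of the $\Delta_l$ therefore telescope. By Proposition 4.1,
$$0\le\mathbb E\widehat R(H)-R_Q(H)=\mathbb E\,r(A_L)\le C2^{-L}.$$
We have $\Delta_0^2\le1$ and, for $l\ge1$,
$$\mathbb E[\Delta_l^2\mid P,A_l,A_{l-1}]\le\big(r(A_l)-r(A_{l-1})\big)^2+\frac{\|f_l-f_{l-1}\|^2}{\kappa4^l}.$$
Apply Proposition 4.1 for each $P$ and average over $Q$. This gives $\sum_l4^l\mathbb E\Delta_l^2\le C$, so the variance (1) is at most $C4^{-L}$. $\square$

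## D Proof of Theorem 4.4

**The family.** Let $K=2^{k-1}$ and $\mathcal X=(\{\pm1\}^K)^M$. Define
$$H_i=\{x\mapsto\sigma x_{i,a}:\ a\in[K],\ \sigma=\pm1\},\qquad i\in[M].$$
Each class has $2^k$ members, so its VC dimension is at most $k$.

A task is specified by triples $(\theta_i,a_i,\sigma_i)\in[0,\frac12]\times[K]\times\{\pm1\}$, one for each block $i$. To draw an example, take a uniform label $y$ and independent vectors $u_i\in\{\pm1\}^K$, and set $x_i=yu_i$. Here $u_i$ has density $1+\sigma_i\theta_iu_{i,a_i}$ with respect to the uniform law. Then $\Phi_{H_i}=(1-\theta_i)/2$.

**The environments.** In this appendix and in Section E.4, set
$$L=\lfloor\log_2(1/(16\epsilon))\rfloor\ge2,\qquad \alpha_l=8\epsilon2^l\le\tfrac12\quad(1\le l\le L).$$
Writing $[\theta]$ for the point mass at $\theta$, define
$$\pi_0=\frac1{2L}\sum_{l=1}^L\big([2^{-l}]+[0]\big),\qquad \pi_1=\frac1{2L}\sum_{l=1}^L\big((1+\alpha_l)[2^{-l}]+(1-\alpha_l)[0]\big).$$
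Under $Q_0$, all parameters are independent, each $a_i$ and $\sigma_i$ is uniform, and each $\theta_i\sim\pi_0$. The environment $Q_i$ is the same except that $\theta_i\sim\pi_1$.

The mean of $\pi_1$ exceeds that of $\pi_0$ by $4\epsilon$. Under $Q_i$, every class other than $H_i$ therefore has excess risk $2\epsilon$. A correct metalearner must output $H_i$ with probability at least $1-\delta$.

**Information in one task.** The laws of a task's data under $Q_i$ and $Q_0$ differ only in the stream $u^{(1)},u^{(2)},\dots$ of block $i$. This stream is independent of the labels and of the other blocks' streams. Let $U$ be the uniform law of the stream, and put
$$\rho_l(n)=\frac1{2K}\sum_{a,\sigma}\prod_{s\le n}\big(1+\sigma2^{-l}u^{(s)}_a\big),\qquad \bar\rho(n)=\frac1{2L}\sum_{l=1}^L\big(\rho_l(n)+1\big).$$
Under $Q_0$, the first $n$ terms have density $\bar\rho(n)$ with respect to $U$. Their likelihood ratio under $Q_i$ against $Q_0$ is $1+Y_n$, where
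$$Y_n=\frac{4\epsilon}{L\,\bar\rho(n)}\sum_{l=1}^L2^l\big(\rho_l(n)-1\big).$$
We have $|Y_n|\le1/2$ because $d\pi_1/d\pi_0\in[\frac12,\frac32]$. Write $\mathbb E_0$ and $\mathbb E_i$ for expectations under the two environments.

**Lemma D.1.**

1. *For every fixed $n$, $\ \mathbb E_0Y_n^2\le C\epsilon^2n/\big(L(k+\log L)\big)$.*
2. *For every bounded stopping time $\tau$ of the stream, $\ \mathbb E_0Y_\tau^2\le C\epsilon^2\,\mathbb E_0\tau/(Lk)$.*

**Information needed.** Consider a correct metalearner that uses at most $N$ examples. Let $\mathbb P_i$ be the law of its transcript, including its random seed, under $Q_i$.

Choose $i$ with $q:=\mathbb P_0(\widehat H=H_i)\le1/M$, and let $p:=\mathbb P_i(\widehat H=H_i)\ge1-\delta$. By data processing and $M/\delta\ge8$,
$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)+\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge(p-q)\log\frac{p(1-q)}{q(1-p)}\ge\frac14\log\frac{3M}{8\delta}\ge\frac18\log\frac M\delta. \tag{5}$$

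**Information available.** Draw $N$ tasks and their example streams in advance. Let $\tau_t$ be the number of examples read from task $t$. The likelihood ratio of the transcript is $\prod_t(1+Y^{(t)}_{\tau_t})$.

Fix $t$ and condition on everything except the block-$i$ stream of task $t$. Under either environment, this leaves the law of that stream unchanged. It also makes $\tau=\tau_t$ a bounded stopping time, since whether example $n+1$ is ever requested is determined by the first $n$.

Optional stopping gives $\mathbb E_0Y_\tau=0$. For $|y|\le1/2$ we have $y-y^2\le\log(1+y)\le y$. Hence, conditionally,
$$\mathbb E_i\log(1+Y_\tau)\le\mathbb E_0Y_\tau^2,\qquad -\mathbb E_0\log(1+Y_\tau)\le\mathbb E_0Y_\tau^2,\qquad \mathbb E_0\tau\le2\,\mathbb E_i\tau .$$
Lemma D.1 gives $\mathbb E_0Y_\tau^2\le I\,\mathbb E_0\tau$, where
$$I=\frac{C\epsilon^2}{L(k+\log L)}\ \text{ for fixed task sizes},\qquad I=\frac{C\epsilon^2}{Lk}\ \text{ for adaptive ones}.$$
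Remove the conditioning and sum over $t$, using $\sum_t\tau_t\le N$. The left side of (5) is then at most $3IN$. Thus $N\ge\log(M/\delta)/(24I)$. Both claims follow because $L$ has the order of $\log(1/\epsilon)$. $\square$

## E Proof of Technical Lemmas

### E.1 Proof of Lemma C.1

**Part 1.** The function $\psi_P$ is a supremum of affine functions, so it is convex. By Jensen's inequality, $F_P(x)\ge\max_hx_h\ge\langle x,w\rangle$, which gives $\psi_P\le0$. Taking $x=0$ and using (F1) gives $\psi_P\ge-C\sqrt k$.

**Part 2.** Let $\gamma=\gamma(P,P')\le1$. If $\gamma=0$, the two covariances agree and the claim is immediate.

Otherwise, take a $\sqrt{\gamma/2}$-net in $L^2((P+P')/2)$ of log-size at most $Ck\log(e/\gamma)$. Let $\tilde h$ be the net point assigned to $h$. The losses of $h$ and $\tilde h$ are within $\sqrt\gamma$ in both $L^2(P)$ and $L^2(P')$. By (F1), replacing $W(h)$ with $W(\tilde h)$ changes each of $F_P(x)$ and $F_{P'}(x)$ by at most $C\sqrt{k\gamma\log(e/\gamma)}$.

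After this replacement, both are expected maxima of Gaussian vectors indexed by the net. These vectors have the same means, namely the maxima of $x$ over the cells. Their mean squared increments differ by at most $4\gamma$. By (F3),
$$\sup_x|F_P(x)-F_{P'}(x)|\le C\sqrt{k\gamma\log(e/\gamma)}\le C\sqrt k\,\gamma^{1/3}.$$
The conjugates obey the same bound. The quadratic terms of $\Psi_P$ and $\Psi_{P'}$ differ by at most $\gamma\le\gamma^{1/3}$.

**Part 3.** By monotone convergence along a countable dense subset, we may take $S$ finite. Write $W=W_P$, let $\mathbf w$ maximize $\langle W,w\rangle$ over $S$, and put $\bar w=\mathbb E\mathbf w$.

For an independent copy $W'$ and $s>0$, the vector $sW+W'$ has the law of $\sqrt{1+s^2}\,W$. Therefore
$$\mathbb EF_P(x+sW)\le F_P(x)+\big(\sqrt{1+s^2}-1\big)F_P(0)\le F_P(x)+Cs^2\sqrt k .$$
Take expectations in the inequality $\langle x+sW,\mathbf w\rangle\le\psi_P(\mathbf w)+F_P(x+sW)$. This gives
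$$s\,\mathbb E\langle W,\mathbf w\rangle\le\mathbb E\psi_P(\mathbf w)-\big[\langle x,\bar w\rangle-F_P(x)\big]+Cs^2\sqrt k .$$
The supremum of the bracket over $x$ is $\psi_P(\bar w)$. Hence $s\,\mathbb E\langle W,\mathbf w\rangle\le\sqrt k(\beta+Cs^2)$. Choose $s=\sqrt\beta$. $\square$

### E.2 Proof of Lemma C.2

**Part 1.** For $t\in(0,1)$, convexity of $\psi_P$ and the quadratic term give
$$G_j\le J_j\big((1-t)w_j+tw\big)\le G_j+tD_j(w)-t(1-t)\|\ell_w-\ell_{w_j}\|^2 .$$
Subtract $G_j$, divide by $t$, and let $t\downarrow0$. This proves the first claim.

For $i<j$, we have $0\le D_i(w_j)+D_j(w_i)=(2^j-2^i)(P\ell_{w_i}-P\ell_{w_j})$. Thus $P\ell_{w_j}\le P\ell_{w_i}$, and so $D_i(w_j)\le\Psi_P(w_j)-\Psi_P(w_i)$. The second claim now follows from the first.

**Part 2.** Evaluating the identity $3J_j=2J_{j-1}+J_{j+1}$ at $w_j$ gives the formula for $d_j$.

Let $\bar G_j=G_j-2^j\Phi_H(P)=\min_w\{2^jr(w)+\Psi_P(w)\}$. Since $\min_wr(w)=0$, this sequence is nondecreasing and lies in $[-C,C]$. Its increments $g_j=\bar G_j-\bar G_{j-1}$ are therefore nonnegative with bounded sum. Finally, $d_j=2g_j-g_{j+1}\le2g_j$.

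**Part 3.** Telescoping gives $\sum_{i\ge j}2^{-i}d_i=2^{1-j}g_j$. Also,
$$\bar G_j+D_j(w)=2^jr(w)+\Psi_P(w)\ge2^{j-1}r(w)+\bar G_{j-1}.$$
Rearranging proves the claim. $\square$

### E.3 Proof of Lemma C.3

In this proof, the constants $C$ do not depend on $C_0\ge1$. Put $n=n_l$, $\gamma=\gamma(P,\widehat P)$ and $u=4\log(L+2)$. Then
$$\frac{k+u}n\le\frac{4\cdot4^{-l}}{C_0},\qquad b_l\ge2^{-l/3}.$$
By (F2), $\mathbb E\gamma^{1/3}\le Cb_l$. For large $C_0$, (F2) and Lemma C.1(2) also show that, with probability at least $1-e^{-u}$,
$$2\gamma\le2^{-l},\qquad \sup_w|\Psi_{\widehat P}(w)-\Psi_P(w)|\le b_l. \tag{6}$$

Fix $j$ and $\beta\in\{b_l,4b_l,\dots,1\}$. Consider the deterministic set $S=\{w:D_j(w)\le\beta\}$, and let $V=\sup_{w\in S}|\xi(w)-\xi(w_j)|$.

Any finitely valued random element $\mathbf w$ of $S$ satisfies $\mathbb EJ_j(\mathbf w)-J_j(\mathbb E\mathbf w)\le\beta$. The linear part of $J_j$ contributes zero to this Jensen gap, and the quadratic part contributes a nonnegative amount. The gap of $\psi_P$ is thus at most $\sqrt k\beta$. By Lemma C.1(2), for every realization of the sample, the gap of $\psi_{\widehat P}$ is at most $\sqrt k(\beta+C\gamma^{1/3})$.

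Given the sample, the vector $(n^{-1/2}\sum_i\zeta_i\ell_h(Z_i))_h$ has the law of $W_{\widehat P}$. Apply (F4), the symmetry of $W_{\widehat P}$ together with $w_j\in S$, and then Lemma C.1(3) for $\widehat P$:
$$\mathbb EV\le\frac C{\sqrt n}\,\mathbb E\sup_{w\in S}\langle W_{\widehat P},w\rangle\le C\sqrt{\frac{k(\beta+\mathbb E\gamma^{1/3})}n}\le C\sqrt{\frac{k\beta}n}.$$
By Lemma C.2(1), $\|\ell_w-\ell_{w_j}\|^2\le\beta$ on $S$. Since $2^{-l}\le\sqrt\beta$, (F4) gives, with probability at least $1-e^{-u}$,
$$V\le C\Big(\sqrt{\frac{(k+u)\beta}n}+\frac un\Big)\le\tfrac12\,2^{-l}\sqrt\beta, \tag{7}$$
provided $C_0$ is large.

Let $\mathcal G_l$ be the intersection of (6) with the events (7) for all pairs $(j,\beta)$. There are at most $(L+2)^2$ events in total, so $\Pr(\mathcal G_l^c)\le(L+2)^{-2}$.

If $D_j(w)\le1$, use (7) with the smallest grid value $\beta\ge D_j(w)$, which is at most $4(D_j(w)+b_l)$. If $D_j(w)>1$, use $|\xi(w)-\xi(w_j)|\le2\gamma\le2^{-l}$. $\square$

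### E.4 Proof of Lemma D.1

**Part 1.** The case $n=0$ is trivial. For $n\ge1$, let $z_l=n4^{-l}$ and $\chi_l=\mathbb E_U[(\rho_l-1)^2/\bar\rho]$, with all densities evaluated at time $n$. Minkowski's inequality gives
$$\sqrt{\mathbb E_0Y_n^2}\le\frac{4\epsilon\sqrt n}L\sum_{l=1}^L\sqrt{\chi_l/z_l}. \tag{8}$$

We bound $\chi_l$ in two ways. Since $\bar\rho\ge(\rho_l+1)/(2L)$, we have $\chi_l\le2L\,\mathbb E_U(\rho_l+1)=4L$. Since $\bar\rho\ge1/2$, we also have
$$\chi_l\le2(\mathbb E_U\rho_l^2-1)=\frac{(1+4^{-l})^n+(1-4^{-l})^n-2}K\le\frac{2(\cosh z_l-1)}K\le\frac{z_l^2e^{z_l}}K .$$

Let $\lambda=\frac12\log(KL)$. Because $L\ge2$, we have $\lambda\ge c(k+\log L)$. Consecutive values of $z_l$ differ by a factor of $4$. By the first bound, the terms with $z_l>\lambda$ contribute at most $4\sqrt{L/\lambda}$ to the sum in (8). By the second, the other terms contribute at most
$$2\sqrt{\lambda e^\lambda/K}=2\sqrt{L\lambda e^{-\lambda}}\le2\sqrt{L/\lambda}.$$
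Therefore $\mathbb E_0Y_n^2\le576\,\epsilon^2n/(L\lambda)$.

**Part 2.** Let $\eta_l=\mathbb E_U(\sqrt{\rho_l(\tau)}-1)^2$. Since $\sum_l(\sqrt{\rho_l}+1)^2\le4L\bar\rho$, Cauchy–Schwarz gives
$$\mathbb E_0Y_\tau^2=\mathbb E_U\big[\bar\rho(\tau)Y_\tau^2\big]\le\frac{64\epsilon^2}L\sum_{l=1}^L4^l\eta_l. \tag{9}$$

Let $S_n=\sum_{s\le n}u^{(s)}$, and let $T_l$ be the first $n$ with $2^{-l}\|S_n\|_\infty>k/8$. Put $\rho_l'=\rho_l(\tau\wedge T_l)$ and $E_l=\{T_l<\tau\}$. Off $E_l$, we have $\rho_l(\tau)=\rho_l'$. On $E_l$, optional stopping gives
$$\mathbb E_U\big[(\sqrt{\rho_l(\tau)}-1)^2;E_l\big]\le\mathbb E_U[\rho_l(\tau)+1;E_l]=\mathbb E_U[\rho_l'+1;E_l].$$
Now use $\rho_l'\le2(\sqrt{\rho_l'}-1)^2+2$ and $\mathbb E_U(\sqrt{\rho_l'}-1)^2\le-\mathbb E_U\log\rho_l'$. We obtain
$$\eta_l\le-2\,\mathbb E_U\log\rho_l'+3\,U(E_l). \tag{10}$$

*The first term of (10).* Let $\vartheta=\operatorname{artanh}(2^{-l})\le2^{1-l}$. Direct calculation gives
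$$\frac{\rho_l(n+1)}{\rho_l(n)}=1+2^{-l}\langle v,u^{(n+1)}\rangle,\qquad v_a=\frac{\sinh(\vartheta S_{n,a})}{\sum_{a'}\cosh(\vartheta S_{n,a'})}.$$
Here $\|v\|_1\le1$ and $\|v\|_2^2\le K^{-1}\sinh^2(2^{1-l}\|S_n\|_\infty)$. Under $U$, the conditional expectation of minus the logarithm of this ratio is at most $4^{-l}\|v\|_2^2$.

For $n<T_l$, we have $2^{1-l}\|S_n\|_\infty\le k/4$. Since $\sinh(x/2)\le\frac12\sinh x$ for $x\ge0$, the sum over these $l$ is dominated by a geometric series. Thus
$$-\sum_l4^l\,\mathbb E_U\log\rho_l'\le\frac{4\sinh^2(k/4)}{3K}\,\mathbb E_U\tau\le\frac Ck\,\mathbb E_U\tau,$$
where the last step uses $K=2^{k-1}$ and $e^{1/2}<2$.

*The second term of (10).* Let $S^*=\max_{n\le\tau}\|S_n\|_\infty$ and $p=k+1$. Doob's inequality and (F5) give
$$\mathbb E_U(S^*)^2\le4\,\mathbb E_U\|S_\tau\|_p^2\le4(p-1)K^{2/p}\,\mathbb E_U\tau\le16k\,\mathbb E_U\tau .$$
The event $E_l$ implies $2^l<8S^*/k$. Hence
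$$\sum_l4^l\,U(E_l)\le\frac C{k^2}\,\mathbb E_U(S^*)^2\le\frac Ck\,\mathbb E_U\tau .$$

Finally, $\mathbb E_U\tau\le2\,\mathbb E_0\tau$ because $\bar\rho\ge1/2$. Substituting these bounds into (10) and then (9) completes the proof. $\square$
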